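\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exl}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of linear convergence for switching subgradient methods with a Polyak-type step in quasiconvex problems with a sharp minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A minimization problem with an inequality constraint can be solved without ever projecting onto the set that the constraint defines. In the switching scheme of B.\,T.~Polyak \cite{Polyak1967}, each iteration follows a subgradient of either the objective (a productive step) or the constraint (a nonproductive step). Another idea of Polyak \cite{Polyak1969} is to make the step length proportional to the current residual, which gives linear convergence when the minimum is sharp. This step has since been analysed for weakly convex functions \cite{Davis2018,Stonyakin2023} and for quasiconvex ones \cite{Censor2006,Hu2019}.

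For constrained problems, linear rates were obtained in \cite{Ablaev2023} by restarts that use the sharpness constant. Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov \cite{Puchinin2024} dispensed with this constant by combining Polyak's two ideas. They allow a quasiconvex objective, a weakly convex constraint and an inexact optimal value. Their main result consists of two convergence theorems, for two notions of sharpness and two switching tests. We know of no proof of these theorems other than theirs.

The aim of this note is to prove both theorems, with the same constants and the same starting regions, by one short argument. Two observations make this possible.
\begin{enumerate}
\item The switching test matters only through two numbers $a,b$, which bound from below the ratio of the selected residual to the distance from the solution set. The first theorem is the case $(a,b)=(\alpha,\alpha)$ of a single estimate, and the second is the case $(a,b)=(\alpha/(2-C),C\alpha)$. One expansion of a square thus replaces the four in \cite{Puchinin2024}, and no piecewise function of the inexactness has to be minimized.
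\item The error due to weak convexity can be bounded by a fraction of the constraint value \emph{before} the step is analysed. The resulting inequality gives the contraction and also shows that the subgradient of the constraint is nonzero. The separate argument excluding stationary points of the constraint disappears.
\end{enumerate}
Apart from definitions, the proof uses only the fact that projection onto a closed convex set is nonexpansive.

The ingredients are classical. The estimate of the squared distance is Polyak's \cite{Polyak1969}, and its use near the solutions of a weakly convex problem comes from \cite[Theorem~3.1]{Davis2018}. Deriving several rates from one basic inequality is also a familiar device; see \cite{Hu2019}. Lemma~\ref{lem:ball} goes back to Nesterov \cite{Nesterov1989}; see also \cite{Kiwiel2001,Konnov2003} and, for Clarke subgradients, \cite[Lemmas~2 and~3]{Khachatryan2026}. In \cite{Puchinin2024} it is deduced from a cited result, whereas we prove it in full. The algorithms, the rates and the sequence $\gamma_k$ are those of \cite{Puchinin2024}.

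Section~2 states the problem and proves the common estimate. Section~3 applies it to an $\eps$-sharp minimum, and Section~4 to a conditional sharp minimum.

Section~5 concerns two conventions that \cite{Puchinin2024} needs but does not state. The assumptions on the objective must hold beyond the set $Q$ onto which one projects, and the first algorithm must stop once it finds an $\eps$-solution. We show that the asserted bounds fail if either convention is dropped.

\section{Problem statement and basic facts}

Let $Q\subset\RR^n$ be closed and convex, and let $\norm{\cdot}$ be the Euclidean norm. Consider the problem
\begin{equation}\label{eq:problem}
\min\{f(x): x\in Q,\ g(x)\le0\}
\end{equation}
with continuous $f$ and $g$, optimal value $f^*$ and nonempty solution set $X_*$. Put $d(x)=\min_{z\in X_*}\norm{x-z}$.

The objective $f$ is $M_f$-Lipschitz and quasiconvex, the latter meaning that $f(y)\le\max\{f(x),f(x')\}$ for $y$ in the segment $[x,x']$. We assume this on $\RR^n$; Remark~\ref{rem:domain} shows that less is enough. The symbol $\nabla f(x)$ denotes any Clarke subgradient, that is, any vector satisfying
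\begin{equation}\label{eq:clarke}
\ip{\nabla f(x)}{h}\le\limsup_{w\to x,\ \tau\downarrow0}\frac{f(w+\tau h)-f(w)}{\tau}\qquad\text{for all }h\in\RR^n.
\end{equation}
As in \cite{Puchinin2024}, we assume that $\nabla f(x)\ne0$ on $Q\setminus X_*$.

The constraint $g$ is $\mu$-weakly convex on $Q$, where $\mu\ge0$. Thus $g+\frac\mu2\norm{\cdot}^2$ is convex, and $\nabla g(x)$ denotes a vector for which $\nabla g(x)+\mu x$ is a subgradient of this convex function. Written out, this says
\begin{equation}\label{eq:weak}
g(y)\ge g(x)+\ip{\nabla g(x)}{y-x}-\tfrac\mu2\norm{y-x}^2\qquad\text{for all }y\in Q.
\end{equation}

Both methods start at $x_0\in Q$, use an estimate $\overline f$ of $f^*$, and make steps of the form
\begin{equation}\label{eq:step}
x_{k+1}=\operatorname{Pr}_Q(x_k-tu),\qquad
(t,u)=\begin{cases}
\left(\dfrac{f(x_k)-\overline f}{M_f},\ \dfrac{\nabla f(x_k)}{\norm{\nabla f(x_k)}}\right),&k\in I,\\[3ex]
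\left(\dfrac{g(x_k)}{\norm{\nabla g(x_k)}},\ \dfrac{\nabla g(x_k)}{\norm{\nabla g(x_k)}}\right),&k\in J.
\end{cases}
\end{equation}
Here $I$ and $J$ partition $\{0,\dots,N-1\}$ into productive and nonproductive steps. Write $d_k=d(x_k)$ and $\Delta_k=f(x_k)-f^*$. The accuracy assumption of \cite{Puchinin2024} is that, for a fixed $C\in(0,1]$, the iterates satisfy
\begin{equation}\label{eq:inexact}
f(x_k)-\overline f=c_k\Delta_k,\qquad C\le c_k\le2-C.
\end{equation}
These assumptions remain in force in Sections~3 and~4.

\begin{lem}\label{lem:ball}
If $f(z)<f(x)$, $\nabla f(x)\ne0$ and $u=\nabla f(x)/\norm{\nabla f(x)}$, then
\[
\ip{u}{x-z}\ge\frac{f(x)-f(z)}{M_f}.
\]
\end{lem}

\begin{proof}
Let $0\le r<(f(x)-f(z))/M_f$ and $h=z+ru-x$. Then $f(x+h)\le f(z)+M_fr<f(x)$. By continuity, $f(w+h)<f(w)$ for all $w$ near $x$, so quasiconvexity gives $f(w+\tau h)\le f(w)$ for $0\le\tau\le1$. By \eqref{eq:clarke}, $\ip{u}{h}\le0$, that is, $r\le\ip{u}{x-z}$. Take the supremum over $r$.
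\end{proof}

The next lemma contains the whole convergence analysis. It applies to any switching rule.

\begin{lem}\label{lem:main}
Let $a,b>0$, $\gamma_0\in[0,1)$ and $\mu d_0\le b\gamma_0$. Suppose that before each step $d_k>0$ and
\begin{equation}\label{eq:ab}
\Delta_k\ge ad_k\quad\text{if }k\in I,\qquad\qquad g(x_k)\ge bd_k\quad\text{if }k\in J.
\end{equation}
Define
\begin{equation}\label{eq:q}
q_k=\begin{cases}
1-C(2-C)\,a^2/M_f^2,&k\in I,\\[1ex]
1-(1-\gamma_k)\,b^2/\norm{\nabla g(x_k)}^2,&k\in J,
\end{cases}
\qquad\qquad\gamma_{k+1}=\gamma_k\sqrt{q_k}.
\end{equation}
Then all steps are well defined, $0\le q_k<1$, and $d_N^2\le q_0q_1\cdots q_{N-1}\,d_0^2$.
\end{lem}

\begin{proof}
Assume inductively that $\mu d_k\le b\gamma_k$ and $0\le\gamma_k<1$. Let $z\in X_*$ be nearest to $x_k$. Projection onto $Q$ does not increase the distance to $z$, so a step \eqref{eq:step} satisfies
\begin{equation}\label{eq:gain}
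d_k^2-d_{k+1}^2\ge\norm{x_k-z}^2-\norm{x_k-tu-z}^2=t\bigl(2\ip{u}{x_k-z}-t\bigr).
\end{equation}

If $k\in I$, put $r=\Delta_k/M_f>0$. Then $t=c_kr$, and $\ip{u}{x_k-z}\ge r$ by Lemma~\ref{lem:ball}. The right side of \eqref{eq:gain} is therefore at least $c_k(2-c_k)r^2\ge C(2-C)r^2$.

If $k\in J$, then $\mu d_k^2\le\gamma_kbd_k\le\gamma_kg(x_k)$. Since $g(z)\le0$, inequality \eqref{eq:weak} gives
\[
\ip{\nabla g(x_k)}{x_k-z}\ge(1-\gamma_k/2)\,g(x_k)>0.
\]
Hence $\nabla g(x_k)\ne0$ and $2\ip{u}{x_k-z}\ge(2-\gamma_k)t$. The right side of \eqref{eq:gain} is therefore at least $(1-\gamma_k)t^2$.

By \eqref{eq:ab}, in both cases the decrease is at least $(1-q_k)d_k^2>0$. Thus $0\le d_{k+1}^2\le q_kd_k^2$ and $0\le q_k<1$. It follows that $\mu d_{k+1}\le b\gamma_k\sqrt{q_k}=b\gamma_{k+1}$ and $0\le\gamma_{k+1}<1$, which completes the induction.
\end{proof}

\begin{rem}\label{rem:domain}
Quasiconvexity and the Lipschitz bound enter only through Lemma~\ref{lem:ball}. Its proof works on any open convex set containing $x$ and the points $z+ru$, where $r\le\norm{x-z}$. Since $d_k\le d_0$, it suffices to assume both properties on an open convex set containing $\{y\in\RR^n:d(y)\le d_0\}$.

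If $f$ is given on $Q$ alone, our proofs apply unchanged whenever the inequality of Lemma~\ref{lem:ball} holds at the productive iterates, with $z$ a nearest solution. The proofs in \cite{Puchinin2024} rest on this same inequality. It is immediate, for instance, for a convex $f$ and subgradients of norm at most $M_f$.
\end{rem}

\section{The method with a Polyak-type step for problems with an $\eps$-sharp minimum}

Fix $\eps>0$, and call $x\in Q$ an \emph{$\eps$-solution} if $f(x)-f^*\le\eps$ and $g(x)\le\eps$. The first notion of sharpness \cite{Stonyakin2023,Puchinin2024} imposes growth at all other points.

\begin{fed}\label{def:eps}
Problem \eqref{eq:problem} has an \emph{$\eps$-sharp minimum} with constant $\alpha>0$ if every $x\in Q$ that is not an $\eps$-solution satisfies
\[
f(x)-f^*\ge\alpha d(x)\quad\text{when }g(x)\le\eps,\qquad\qquad g(x)\ge\alpha d(x)\quad\text{when }g(x)>\eps.
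\]
\end{fed}

\begin{algorithm}[ht]
\caption{Switching on the value of the constraint \cite{Puchinin2024}.}\label{alg:1}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,N-1$}
\STATE put $k$ in $I$ if $g(x_k)\le\eps$, and in $J$ otherwise;
\STATE compute $x_{k+1}$ by \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We regard the run as finished when it reaches an $\eps$-solution.

\begin{teo}[{\cite[Theorem~1]{Puchinin2024}}]\label{teo:1}
Let problem \eqref{eq:problem} have an $\eps$-sharp minimum with constant $\alpha$, and let $\mu d_0\le\alpha\gamma_0$ with $\gamma_0\in[0,1)$. Then either Algorithm~\ref{alg:1} reaches an $\eps$-solution, or
\[
d_N^2\le\left(1-\frac{(2C-C^2)\alpha^2}{M_f^2}\right)^{|I|}\prod_{k\in J}\left(1-\frac{(1-\gamma_k)\alpha^2}{\norm{\nabla g(x_k)}^2}\right)d_0^2,
\]
where $\gamma_{k+1}=\gamma_k\sqrt{q_k}$ and $q_k$ is the factor that step $k$ contributes to this product.
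\end{teo}

\begin{proof}
Until an $\eps$-solution is reached, $d_k>0$ and Definition~\ref{def:eps} gives \eqref{eq:ab} with $a=b=\alpha$. Apply Lemma~\ref{lem:main}.
\end{proof}

\begin{cor}
If $g$ is convex, Theorem~\ref{teo:1} holds for every $x_0\in Q$, with all $\gamma_k=0$. If also $\norm{\nabla g(x_k)}\le M_g$ for $k\in J$, and $M=\max\{M_f,M_g\}$, its bound implies $d_N^2\le(1-(2C-C^2)\alpha^2/M^2)^Nd_0^2$.
\end{cor}

\begin{proof}
Take $\mu=\gamma_0=0$ and use $2C-C^2\le1$.
\end{proof}

\section{The method with a Polyak-type step for problems with a sharp minimum independent of the target accuracy}

The second notion of sharpness is an error bound of the kind studied in \cite{Lin2020,Ablaev2023}.

\begin{fed}
Problem \eqref{eq:problem} has a \emph{conditional sharp minimum} with constant $\alpha>0$ if
\begin{equation}\label{eq:sharp}
\max\{f(x)-f^*,\,g(x)\}\ge\alpha d(x)\qquad\text{for all }x\in Q.
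\end{equation}
\end{fed}

\begin{algorithm}[ht]
\caption{Switching to the larger residual \cite{Puchinin2024}.}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,N-1$}
\STATE put $k$ in $I$ if $f(x_k)-\overline f\ge g(x_k)$, and in $J$ otherwise;
\STATE compute $x_{k+1}$ by \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We only have to find $a$ and $b$. Let $d_k>0$. The test selects the larger of $c_k\Delta_k$ and $g(x_k)$, and by \eqref{eq:sharp} the selected number is positive. Consequently,
\begin{align*}
k\in I:&\qquad\alpha d_k\le\max\{\Delta_k,\,c_k\Delta_k\}\le(2-C)\Delta_k,\\
k\in J:&\qquad\alpha d_k\le\max\{g(x_k)/c_k,\,g(x_k)\}\le g(x_k)/C.
\end{align*}
This is \eqref{eq:ab} with $a=\alpha/(2-C)$ and $b=C\alpha$. Substituting these values in Lemma~\ref{lem:main} proves the following theorem.

\begin{teo}[{\cite[Theorem~2]{Puchinin2024}}]\label{teo:2}
Let problem \eqref{eq:problem} have a conditional sharp minimum with constant $\alpha$, and let $\mu d_0\le C\alpha\gamma_0$ with $\gamma_0\in[0,1)$. Then either Algorithm~\ref{alg:2} reaches an exact solution, or
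\[
d_N^2\le\left(1-\frac{C}{2-C}\,\frac{\alpha^2}{M_f^2}\right)^{|I|}\prod_{k\in J}\left(1-\frac{(1-\gamma_k)C^2\alpha^2}{\norm{\nabla g(x_k)}^2}\right)d_0^2,
\]
where $\gamma_{k+1}=\gamma_k\sqrt{q_k}$ and $q_k$ is the factor that step $k$ contributes to this product.
\end{teo}

\begin{cor}
If $g$ is convex, Theorem~\ref{teo:2} holds for every $x_0\in Q$, with all $\gamma_k=0$. If also $\norm{\nabla g(x_k)}\le M_g$ for $k\in J$, and $M=\max\{M_f,M_g\}$, its bound implies $d_N^2\le(1-C^2\alpha^2/M^2)^Nd_0^2$.
\end{cor}

\begin{proof}
Take $\mu=\gamma_0=0$ and use $C^2\le C/(2-C)$.
\end{proof}

\begin{rem}
Nothing is lost by listing exact solutions separately in Theorem~\ref{teo:2}. At $x_k\in X_*$, condition \eqref{eq:inexact} gives $f(x_k)-\overline f=0\ge g(x_k)$. The step is then productive and has length zero, so $d_N=0$. The displayed bound thus holds in this case too, whenever the square roots defining the $\gamma_k$ are real.
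\end{rem}

\section{Examples}

The following examples are not part of the proof. They justify the two conventions mentioned in the introduction. In both, points of $\RR^2$ are written $(s,y)$, and
\[
\overline f=f^*=0,\qquad M_f=1,\qquad\alpha=C=\tfrac12.
\]
The factor for a productive step is then $13/16$ in Theorem~\ref{teo:1} and $11/12$ in Theorem~\ref{teo:2}. The constraint is affine, so the condition on $x_0$ is met by taking $\gamma_0=1/2$ and a small $\mu>0$.

\begin{exl}[assumptions on $Q$ alone do not suffice]
Let $Q=[0,100]\times[-1,1]$, $g\equiv-1$ and
\[
f(s,y)=\begin{cases}
s,&s\le50,\\[0.5ex]
50+\dfrac{s-50}{100(2-y)},&s\ge50.
\end{cases}
\]
The set $\{f\le\lambda\}$ is the intersection of $Q$ with a half-plane, namely $s\le\lambda$ for $\lambda<50$ and $s-50\le100(\lambda-50)(2-y)$ for $\lambda\ge50$. So $f$ is quasiconvex on $Q$. It is continuous, and on each piece its gradient has norm at most $1$ and first coordinate at least $1/300$. So $f$ is $1$-Lipschitz on $Q$ and its subgradients are nonzero. Also $d(s,y)=s$ and $f\ge s/2$, which gives both kinds of sharpness.

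At the interior point $x_0=(90,0)$, both algorithms make a productive step with $t=50.2$ and $u=(1,20)/\sqrt{401}$. Projection changes only the second coordinate, so $d_1>87$ and
\[
\frac{d_1^2}{d_0^2}>\frac{841}{900}>\frac{11}{12}>\frac{13}{16}.
\]
For $\eps=1$, neither $x_0$ nor $x_1$ is an $\eps$-solution. Hence both theorems are false if $f$ is assumed quasiconvex and $M_f$-Lipschitz only on $Q$. So is \cite[Lemma~1]{Puchinin2024}, since $0\in X_*$ and $\ip{u}{x_0}<4.5<f(x_0)$.
\end{exl}

\begin{exl}[the first method can lose an $\eps$-solution]
Let $Q=[0,1]\times[0,3]$, $f(s,y)=s$, $g(s,y)=y-s$ and $\eps=2$. Then $X_*=\{0\}$, and the minimum is $\eps$-sharp because $\alpha d\le\sqrt{10}/2<\eps$ on $Q$. The point $x_0=(1,3)$ is an $\eps$-solution. If Algorithm~\ref{alg:1} continues from it, a productive step leads to $x_1=(0,3)$. Now $g(x_1)=3>\eps$ and $d_1^2/d_0^2=9/10>13/16$. The alternative in Theorem~\ref{teo:1} therefore cannot be asserted for the last point of a run that goes on past an $\eps$-solution.
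\end{exl}

\section{Conclusion}

Both convergence theorems of \cite{Puchinin2024}, together with their corollaries for convex constraints, follow from the single inequality \eqref{eq:gain} and one induction. The notion of sharpness and the switching test serve only to supply the constants in \eqref{eq:ab}. To obtain a rate for another switching test with the same steps, it is enough to verify those two inequalities.

\end{document}
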